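# The Memory Cost of Flexible Device Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When devices complete between 1 and $E$ local updates per round, the standard remedy divides each contribution by its number of updates. This removes the bias, but it can inflate the mean squared error by a factor of about $E/4$. This paper determines how much of that loss can be recovered on smooth, strongly convex objectives. The answer depends on the number $m$ of models stored between rounds. For $N$ independent devices and $3\le m=o(N)$, we find the asymptotic minimax error, including its constant, under every such participation law. Over worst-case patterns, the optimal loss is $(1+o(1))E/\ln^2E$ with small memory, and $\min\{E,N/m\}$ up to logarithms in general. When devices can depart, limited memory can slow the rate over $T$ rounds from nearly $1/T$ to $1/\sqrt T$.

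## 1 Introduction

In federated learning, a coordinator trains one model from data spread over many devices (McMahan et al., 2017). Each round, it sends out the model, waits for local updates, and combines the replies. A mobile device shares its processor and network with other applications, so the work it finishes before the deadline varies over time.

Ruan et al. (2021) model this by letting device $k$ complete a random number $s_\tau^k\le E$ of updates in round $\tau$. They compare three choices of aggregation coefficients. Only their *Scheme C*, which scales each reply by $E/s_\tau^k$, converges under heterogeneous participation. Its noise term is proportional to $\frac1T\sum_k\mathbb E[1/s_\tau^k]$.

This term leaves room for improvement. Suppose that a device completes one update per round for half of the training and $E$ per round for the other half. If each gradient has unit variance, the Scheme C average has variance about $1/(2T)$. The plain average of the same gradients has variance about $2/(ET)$. To form the plain average, however, the coordinator must divide by a total count that it learns only at the end. It can wait if it keeps a separate running sum for every device, but cross-device systems usually cannot maintain such state (Kairouz et al., 2021).

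In this paper, we ask how far Scheme C can be improved with limited state. We count all state, whether it is held by the coordinator or by the devices. Our lower bounds allow arbitrary nonlinear compression and unlimited communication within a round. There are three results.

- **The exact error for incomplete updates.** For every participation law with independent, active devices, a backward recursion gives the minimax error of algorithms with memory $o(N)$. Three stored models attain it. Further sublinear memory does not even improve the constant.
- **The price of limited memory.** The worst-case loss of Scheme C can be reduced from about $E/4$ to $(1+o(1))E/\ln^2E$, and no further with memory $o(N/(E\ln E))$. With more memory, the optimal loss falls like $N/m$, up to logarithms. A loss bounded independently of $E$ requires $m=\Omega(N)$.
- **A slower rate under departures.** If devices leave at random times and remain in the objective, an algorithm with memory $m\le N/\sqrt T$ has error $\Omega(1/(N\sqrt T))$. On the same instances, per-device state gives $O(\ln T/(NT))$.

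Section 2 discusses earlier work. Section 3 states a general lower bound and a general upper bound, and Section 4 derives the three results from them. Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

Normalizing by the number of local updates was proposed by Ruan et al. (2021) and by Wang et al. (2020). Wang and Ji (2024) learn aggregation weights from a few scalars per device when participation is stationary. Many other methods keep a vector for each device, either at the coordinator (Gu et al., 2021; Jhunjhunwala et al., 2022) or on the device (Karimireddy et al., 2020; Xiang et al., 2026). These works do not show that such state is necessary.

The closest optimality result is that of Tyurin (2025), who finds tight time complexities for arbitrary time-varying device speeds. The optimal method for heterogeneous data, Malenia SGD (Tyurin and Richtárik, 2023), keeps one gradient accumulator per device, and the matching lower bound does not restrict memory. Dorn et al. (2026) separate device-specific data windows from shared windows under distribution drift, but their minimax bound does not charge for storage either. To our knowledge, the optimal error under both irregular participation and limited memory has not been determined before.

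Several of our tools come from other areas. We use the van Trees argument (Gill and Levit, 1995) and the bound of Barnes et al. (2020) on the Fisher information in a short message. Wu et al. (2026) bound the Fisher information of a finite state in streaming mean estimation, and Berg et al. (2023) survey inference with limited memory. The recursion in Section 4.1 and its martingale are discrete versions of the solution to optimal liquidation with random price impact (Ankirchner et al., 2014). The hedging scheme in Section 4.2 is inspired by threat-based one-way trading (El-Yaniv et al., 2001). Our upper bound follows the one-step estimation principle (van der Vaart, 1998). The new step is to run the van Trees argument along a martingale of the participation history. It shows that no algorithm with sublinear memory asymptotically beats the best online choice of aggregation coefficients.

## 3 Convergence Analysis

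### 3.1 Algorithm Description

There are $N$ equally weighted devices. The global objective on $\mathbb R^d$ is $F=\frac1N\sum_kF_k$, with minimizer $w^*$. In round $\tau=1,\dots,T$, device $k$ evaluates $s_\tau^k\in\{0,\dots,E\}$ stochastic gradients, where $E\ge2$. We call $s=(s_\tau^k)$ the *pattern*, and we say that it is *active* if every $s_\tau^k\ge1$. Write $S_\tau^k=\sum_{t\le\tau}s_t^k$ and $S^k=S_T^k$. The pattern is independent of the objectives, the mini-batches and the algorithm's random seed.

**Assumption 3.1.** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex, and its minimizer has norm at most $D$. The Hessian of $F$ is $Q$-Lipschitz.*

**Assumption 3.2.** *Each stochastic gradient uses a fresh independent mini-batch. At every query point, its noise has mean zero, second moment at most $\sigma^2$, and fourth moment at most $\beta\sigma^4$, where $\beta\ge3$.*

Compared with Ruan et al. (2021), we drop bounded gradients and add the Hessian and fourth-moment conditions. The additions are needed only for the upper bounds.

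An algorithm may choose its query points adaptively, even within a round. It always has free access to its seed and to the pattern up to and including the current round. Everything else that it carries between rounds is its *state*. We say that it has **memory $m$** if it is of either of the following types.

- *Linear.* The state consists of $m$ vectors in $\mathbb R^d$, initially zero. Queries, new state vectors and the output are linear combinations of the old state and the gradients received so far in the round. The scalar coefficients may depend on the seed and the observed pattern.
- *Digital.* The state consists of $md$ bits. Queries, state updates and the output are arbitrary measurable functions of the available information.

The three schemes of Ruan et al. are linear with $m=1$. Any implementation that stores $m'$ models in 32-bit precision is digital with $m=32m'$. Our lower bounds cover both types, and our algorithms are all linear.

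For a given law of the pattern, let $\mathrm{Err}_m$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$, where $\hat w$ is the output. The infimum is over algorithms with memory $m$ that know the law. The supremum is over instances satisfying both assumptions. Our benchmark is

$$\mathrm{OPT}(s)=\frac{\sigma^2}{\mu^2N^2}\sum_{k=1}^N\frac1{S^k}.\tag{1}$$

Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with $E,\mu,L,Q,D,\sigma,\beta$ fixed. It is uniform in $d$, in the pattern or its law, and in $N$ subject to $\ln N\le T^{0.1}$.

### 3.2 General Lower Bound

Suppose that the sequences $s^1,\dots,s^N$ are independent. Each may have arbitrary dependence over time. Divide the training into blocks at checkpoints $0=t_0<\dots<t_J=T$, and let $n_j^k=S^k_{t_j}-S^k_{t_{j-1}}$.

For each device, choose any real function $\lambda^k$ of its sequence $s^k$. Define its forecasts and their conditional variances by

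$$\lambda_j^k=\mathbb E[\lambda^k\mid s^k_1,\dots,s^k_{t_j}],\qquad v_j^k=\mathrm{Var}(\lambda_{j+1}^k\mid s^k_1,\dots,s^k_{t_j}).$$

Let $v_j$ be the largest value of $v_j^k$ over devices and histories, and let $s_0=\pi^2\sigma^2/(\mu D)^2$.

**Theorem 3.1.** *For all $N,m,d,T$, and all $\lambda^k$ that are not all almost surely zero,*

$$\mathrm{Err}_m\ge\frac{\sigma^2}{\mu^2N^2}\cdot\frac{\left(\sum_k\mathbb E\lambda^k\right)^2}{\sum_k\mathbb E\left[\sum_jn_j^k(\lambda_j^k)^2+s_0(\lambda^k)^2\right]+2mE\sum_{j=1}^{J-1}t_jv_j}.\tag{2}$$

*The bound already holds for the objectives $F_k(w)=\frac\mu2\|w-\theta_k\|^2$ with Gaussian noise.*

The variables $\lambda^k$ select the devices on which the algorithm is tested, such as those that turn out to be slow. The denominator bounds the information held about them. A gradient is counted according to the forecast $\lambda_j^k$ available in its own block. It can benefit from later news about the pattern only through the last term, which is proportional to $m$.

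### 3.3 General Upper Bound

For active patterns, we reduce the problem to a choice of coefficients. In our algorithms, each device evaluates all its gradients at the broadcast point and returns their average $g_\tau^k$. Let $T_0=\lceil T^{0.9}\rceil$, $K=T^{0.2}$ and $\eta=\ln(NT)/(\mu T_0)$. The training has three stages.

- *Warm-up.* Start at $x=0$. For $T_0$ rounds, broadcast $x$ and set $x\leftarrow x-\frac\eta N\sum_kg_\tau^k$.
- *Accumulation.* Keep broadcasting the same $x$ in the middle rounds $T_0<\tau\le T-T_0$. Using coefficients that depend only on the pattern, form

$$\hat g=\frac1N\sum_k\sum_\tau a_\tau^kg_\tau^k,\qquad\text{where }\sum_\tau a_\tau^k=1\text{ for each }k.\tag{3}$$

- *Correction.* Start at $y=x$. In the last $T_0$ rounds, broadcast $y$ and set $y\leftarrow y-\eta\big(\frac1N\sum_kg_\tau^k+(K-1)\hat g\big)$. Output $\hat w=x+(y-x)/K$.

The last stage takes an approximate Newton step without forming a Hessian. We call the coefficients *online* if $a_\tau^k$ is known by the end of round $\tau$. In that case the algorithm stores only $x$, $\hat g$ and $y$, so it has memory 3.

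Define the *cost* of a device's coefficients as $C(a^k)=\sum_\tau(a_\tau^k)^2/s_\tau^k$.

**Theorem 3.2.** *For any active pattern and any coefficients with $\max_kC(a^k)=O(1/T)$,*

$$\mathbb E\|\hat w-w^*\|^2\le\big(1+O(T^{-0.1})\big)\frac{\sigma^2}{\mu^2N^2}\sum_kC(a^k).\tag{4}$$

**Corollary 3.2.1.** *For a known active pattern, the minimax error is $(1+o(1))\mathrm{OPT}(s)$, both with memory 3 and with unlimited memory. Memory $N+2$ attains the same error without knowing the pattern in advance.*

Thus either foresight or per-device state is enough to reach (1). The next section treats systems that have neither.

## 4 Main Results

### 4.1 Optimal Aggregation of Incomplete Updates

Consider one device with a known law on $\{1,\dots,E\}^T$, and omit the index $k$. Define

$$Y_T=s_T,\qquad Y_\tau=s_\tau+\frac1{\mathbb E[1/Y_{\tau+1}\mid s_1,\dots,s_\tau]},\qquad\mathcal R=\mathbb E[1/Y_1].\tag{5}$$

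The quantity $Y_\tau$ is a cautious forecast of the number of updates from round $\tau$ onward. The *forecasting scheme* starts with a unit budget $u_1=1$ and sets

$$a_\tau=u_\tau s_\tau/Y_\tau,\qquad u_{\tau+1}=u_\tau-a_\tau.$$

**Theorem 4.1.** *Let the devices be independent, with arbitrary and possibly different laws on $\{1,\dots,E\}^T$. If $T\to\infty$ and $m/N\to0$ with $m\ge3$, then, uniformly over the laws,*

$$\mathrm{Err}_m=(1+o(1))\frac{\sigma^2}{\mu^2N^2}\sum_k\mathcal R^k.\tag{6}$$

*A truncated forecasting scheme attains this error with memory 3.*

If a device draws a speed $s$ once and keeps it, then $\mathcal R=\mathbb E[1/s]/T$. Hence the noise term of Ruan et al. cannot be improved when only the marginal distribution of $s_\tau$ is specified. If the speed is redrawn independently in each round, the increments of the forecast in (5) tend to $\mathbb E[s]$, and $\mathcal R\sim1/(T\,\mathbb E[s])$.

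In both examples, (6) agrees with $\mathbb E[\mathrm{OPT}(s)]$. A gap appears when changes of speed are both lasting and unpredictable.

### 4.2 Trading Memory for Accuracy

We now drop all knowledge of the law. Define the competitive ratio

$$\mathrm{CR}(E,N,m)=\limsup_{T\to\infty}\ \inf_{\text{memory }m}\ \sup_{\text{active }s,\ \text{instances}}\frac{\mathbb E\|\hat w-w^*\|^2}{\mathrm{OPT}(s)}.$$

We compare three schemes for the accumulation stage. In their descriptions, rounds and updates are counted from the start of that stage, whose length is $T'=T-2T_0$.

- *Scheme C* corresponds to $a_\tau=1/T'$. By the Kantorovich inequality, $S\cdot C(a)\le(E+1)^2/(4E)$, with equality for the example in Section 1.
- *Hedging.* Let $\bar S_\tau=S_\tau+E(T'-\tau)$ be the largest total that the device can still reach. Put $\gamma=\ln^2E$ and $\alpha=1/(1+\ln(E/\gamma))>0$. Use $a_\tau=W_\tau-W_{\tau-1}$, where

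$$W_\tau=\min\Big\{1,\ \alpha\ln\frac{ET'}{\bar S_\tau}+\frac{\alpha S_\tau}{\gamma T'}\Big\}.\tag{7}$$

- *Grouping.* Split the devices into groups. For each group, keep one accumulator for each target count $T',2T',4T',\dots$ up to $ET'$. At the end, use the largest target that every member has reached.

**Theorem 4.2.** *For every integer $J\ge1$, with $q=E^{1/J}$,*

$$\mathrm{CR}\ge\frac{E-1}{J(1-1/q)\,\big(1+J(q-1)\big)\,\big(1+\frac{2JEm}{qN}\big)}.\tag{8}$$

*Conversely, hedging and grouping give, respectively,*

$$\mathrm{CR}\le E\big(\alpha+\sqrt{\alpha/\gamma}\big)^2\quad\text{for }m\ge3,$$

$$\mathrm{CR}\le\frac{6N}m(1+\log_2E)\quad\text{for }2+\log_2E\le m\le N.$$

**Corollary 4.2.1.** *The optimal competitive ratio is as shown in Table 1.*

*Table 1: Worst-case loss relative to $\mathrm{OPT}$. Here the asymptotics are in $E\to\infty$, and $\epsilon\in(0,1)$ is fixed. The upper bounds in the two middle rows assume $m\ge2+\log_2E$.*

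| Memory | Optimal competitive ratio |
|---|---|
| $3\le m=o(N/(E\ln E))$ | $(1+o(1))\,E/\ln^2E$ |
| $N/E^{1-\epsilon}\le m\le N$ | between $\Omega_\epsilon(N/m)$ and $O((N/m)\ln E)$ |
| any $m\le N$ | $\min\{E,N/m\}$, up to powers of $\ln E$ |
| $m\ge N+2$ | $1$ |

The hard pattern is simple. Every device starts at one update per round. It switches permanently to $E$ updates at an independent, nearly uniform time, and about a fraction $1/E$ of the devices never switch. The algorithm may know this law. What it does not know is which devices' early gradients it will need.

For fixed $E$, letting $m/N\to0$ and then $J\to\infty$ in (8) gives the lower bound $(E-1)/(\ln E\,(1+\ln E))$. The advantage of (7) over Scheme C is asymptotic, and we have not tuned it for small $E$.

### 4.3 Slower Convergence on Departures

Ruan et al. (2021) also consider keeping a departed device in the objective. Under this choice, memory affects the exponent of the rate.

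**Theorem 4.3.** *Let device $k$ complete $E$ updates in each round up to $\tau^k$ and none afterwards, where the $\tau^k$ are independent and uniform on $\{1,\dots,T\}$. For $1\le m\le N$, and $T$ large enough in terms of $E$ and $s_0$,*

$$\mathrm{Err}_m\ge c\min\Big\{\frac{\sigma D}{\mu N\sqrt{ET}},\ \frac{\sigma^2}{\mu^2mET}\Big\},\tag{9}$$

*where $c>0$ is an absolute constant. On the quadratic instances of Theorem 3.1, memory 1 attains the first term up to a constant factor, and memory $m$ attains the second up to a factor $O(\ln T)$.*

When $m\le N/\sqrt T$, it is optimal on these instances, up to constants, to stop after $\Theta(\sqrt T)$ rounds. Almost all devices are still present then, but their remaining work cannot be used efficiently. For longer training, the rate $1/T$ returns up to a logarithm. Its speedup is then linear in the number of stored models rather than in the number of devices.

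## 5 Conclusion and Future Work

This paper shows that the statistical cost of flexible participation depends on the state kept between rounds. With sublinear memory, online aggregation coefficients are asymptotically optimal. For large populations, they improve the worst case of Scheme C by a factor $(1+o(1))\ln^2(E)/4$. A loss bounded independently of $E$ requires state proportional to the number of devices. It remains open to close the logarithmic gaps in Table 1, and to match (9) for general strongly convex objectives.

## A Proof of Theorems and Corollaries

### A.1 Proof of Theorem 3.1

#### A.1.1 Equivalent View

Let $F_k(w)=\frac\mu2\|w-\theta_k\|^2$, so that $w^*=\bar\theta=\frac1N\sum_k\theta_k$. A query at $w$ returns $\mu(w-X)$, where $X=\theta_k+\nu z$, the vector $z$ is a fresh standard Gaussian, and $\nu^2=\sigma^2/(\mu^2d)$. The noise has second moment $\sigma^2$ and fourth moment $(1+2/d)\sigma^4$.

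Draw all coordinates of all $\theta_k$ independently from the density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, with $b=D/\sqrt d$. Both assumptions then hold. This density has Fisher information $\pi^2/b^2$. Let $\psi^k$ be $\nu$ times the gradient of the log prior in $\theta_k$. The $\psi^k$ are independent and centered, and $\mathbb E\|\psi^k\|^2=ds_0$.

Fix an algorithm with seed $\omega$. It suffices to bound its error averaged over the prior, which we may assume is finite. Let $M_j$ be its state after round $t_j$ for $j<J$, and let $M_J=\hat w$. Let $\mathcal G_j$ be the sigma-field generated by $(\theta,s,\omega,M_j)$. Write $Z_j^k$ for the sum of the vectors $z$ used by device $k$ in block $j$, and define

$$U_j^k=\mathbb E[Z_1^k+\dots+Z_j^k\mid\mathcal G_j],\qquad U_0^k=0.$$

The state $M_j$ is determined by $\mathcal G_{j-1}$ and the noise of block $j$. Given $s$, that noise is independent of $\mathcal G_{j-1}$ and all earlier noise. The tower property therefore gives

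$$U_j^k=\mathbb E[U_{j-1}^k+Z_j^k\mid\mathcal G_j].\tag{10}$$

Moreover, $U_j=(U_j^k)_k$ depends on the pattern only through its first $t_j$ rounds. Given those rounds, it is independent of the rest of the pattern.

#### A.1.2 Key Lemmas

The digital case of the first lemma is the Gaussian bound of Barnes et al. (2020). We include its short proof.

**Lemma A.1.** *For each $k$, let $\zeta^k$ be a sum of at most $n$ distinct noise vectors $z$ of device $k$, selected according to $s$. Then, for $j<J$,*

$$\sum_k\mathbb E\big\|\mathbb E[\zeta^k\mid\mathcal G_j]\big\|^2\le2mdn.$$

*Proof.* Condition on $(\theta,s,\omega)$. The stacked vector $\zeta$ is centered Gaussian with covariance at most $nI$.

For a linear algorithm, $M_j\in\mathbb R^{md}$ is an affine function of the noise. Hence $\mathbb E[\zeta\mid M_j]$ has a covariance matrix of rank at most $md$ that is bounded by $nI$. Its trace is at most $mdn$.

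For a digital algorithm, consider a state value of probability $p>0$, and let $\bar\zeta$ be the conditional mean of $\zeta$ at that value. By Jensen's inequality,

$$e^{\|\bar\zeta\|^2/n}\le p^{-1}\,\mathbb Ee^{\langle\bar\zeta,\zeta\rangle/n}\le p^{-1}e^{\|\bar\zeta\|^2/(2n)}.$$

Thus $\|\bar\zeta\|^2\le2n\ln(1/p)$. Averaging over the state, whose entropy is at most $md\ln2$, proves the claim. ∎

**Lemma A.2.** *Let $\mathcal L=\frac1d\sum_{j=1}^{J-1}\sum_k\mathbb E[v_j^k\|U_j^k\|^2]$. Then*

$$\mathbb E\Big\|\sum_k\lambda^kU_J^k\Big\|^2\le d\sum_{k,j}\mathbb E[n_j^k(\lambda_j^k)^2]+d\mathcal L.$$

*Proof.* Put $\Phi_j=\mathbb E\|\sum_k\lambda_j^kU_j^k\|^2$. Each $\lambda_j^k$ is a function of $s$, so (10) and Jensen's inequality give

$$\Phi_j\le\mathbb E\Big\|\sum_k\lambda_j^k(U_{j-1}^k+Z_j^k)\Big\|^2=\mathbb E\Big\|\sum_k\lambda_j^kU_{j-1}^k\Big\|^2+d\sum_k\mathbb E[n_j^k(\lambda_j^k)^2].$$

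Now condition on $U_{j-1}$ and the first $t_{j-1}$ rounds of the pattern. The increments $\lambda_j^k-\lambda_{j-1}^k$ are then centered and independent across devices. Hence

$$\mathbb E\Big\|\sum_k\lambda_j^kU_{j-1}^k\Big\|^2=\Phi_{j-1}+\sum_k\mathbb E[v_{j-1}^k\|U_{j-1}^k\|^2].$$

Sum over $j$, using $U_0=0$ and $\lambda_J^k=\lambda^k$. ∎

#### A.1.3 Bounding the Error

Given $(s,\omega)$, the output is a function of the samples $X$ alone. The gradient in $\theta_k$ of the joint log density of $(\theta,X)$ is $(\sum_jZ_j^k+\psi^k)/\nu$. The prior vanishes on the boundary of its support, so integration by parts in $\theta_k$ yields

$$\mathbb E\Big[\Big\langle\hat w-\bar\theta,\ \sum_jZ_j^k+\psi^k\Big\rangle\ \Big|\ s,\omega\Big]=\frac{\nu d}N.$$

Since $\hat w-\bar\theta$ is $\mathcal G_J$-measurable, we may replace $\sum_jZ_j^k$ by $U_J^k$. Multiply by $\lambda^k$, sum over $k$, and take expectations. The Cauchy–Schwarz inequality gives

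$$\Big(\frac{\nu d}N\sum_k\mathbb E\lambda^k\Big)^2\le\mathbb E\|\hat w-\bar\theta\|^2\ \mathbb E\Big\|\sum_k\lambda^k(U_J^k+\psi^k)\Big\|^2.$$

The cross terms between $U_J$ and $\psi$ vanish because $\mathbb E[U_J^k\mid\theta,s]=0$. Lemma A.2 and $\nu^2d=\sigma^2/\mu^2$ now give

$$\mathbb E\|\hat w-\bar\theta\|^2\ge\frac{\sigma^2}{\mu^2N^2}\cdot\frac{(\sum_k\mathbb E\lambda^k)^2}{\sum_k\mathbb E[\sum_jn_j^k(\lambda_j^k)^2+s_0(\lambda^k)^2]+\mathcal L}.\tag{11}$$

Lemma A.1 with $n=Et_j$ gives $\mathcal L\le2mE\sum_{j<J}t_jv_j$. This proves (2). ∎

### A.2 Proof of Theorem 3.2

For a random vector $A$, write $\|A\|_p=(\mathbb E\|A\|^p)^{1/p}$.

**Lemma A.3.** *If $\mathbb E[\xi\mid A]=0$, then $\|A+\xi\|_4^2\le\|A\|_4^2+4\|\xi\|_4^2$.*

*Proof.* Expand the fourth power. The term linear in $\xi$ has mean zero, and $4\|A\|\|\xi\|^3\le2\|A\|^2\|\xi\|^2+2\|\xi\|^4$. Therefore

$$\mathbb E\|A+\xi\|^4\le\mathbb E\big[\|A\|^4+8\|A\|^2\|\xi\|^2+3\|\xi\|^4\big]\le\big(\|A\|_4^2+4\|\xi\|_4^2\big)^2.\qquad∎$$

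Let $\varepsilon=T^{-0.4}N^{-1/2}$. We have $\eta=O(T^{-0.8})$, so $\eta\le1/L$ for large $T$. An exact gradient step on $F$, or on $F$ plus a linear function, then contracts distances by $1-\eta\mu$.

By Lemma A.3, the noise in $\frac1N\sum_kg_\tau^k$ has squared $L^4$ norm at most $4\sqrt\beta\sigma^2/N$. In the first and third stages, the $L^4$ distance $\delta_t$ to the relevant minimizer thus obeys

$$\delta_{t+1}^2\le(1-\eta\mu)^2\delta_t^2+16\eta^2\sqrt\beta\sigma^2/N.$$

Since $(1-\eta\mu)^{T_0}\le1/(NT)$, it follows that

$$\delta_{T_0}\le\delta_0/(NT)+O(\varepsilon).\tag{12}$$

**Warm-up.** We have $\|w^*\|\le\|\nabla F(0)\|/\mu\le LD/\mu$. So (12) gives $\|x-w^*\|_4=O(\varepsilon)$, and hence $\|\nabla F(x)\|_4=O(\varepsilon)$.

**Accumulation.** Let $V=\frac{\sigma^2}{N^2}\sum_kC(a^k)$. By (3), $\hat g$ is unbiased for $\nabla F(x)$, and $\|\hat g-\nabla F(x)\|_2^2\le V$. Lemma A.3 gives $\|\hat g-\nabla F(x)\|_4^2\le4\sqrt\beta V=O(\varepsilon^2)$. Thus $\|\hat g\|_4=O(\varepsilon)$.

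**Correction.** This stage minimizes $F(y)+(K-1)\langle\hat g,y\rangle$. The minimizer $y^*$ satisfies $\nabla F(y^*)=-(K-1)\hat g$. By strong convexity,

$$\|y^*-x\|_4\le\|\nabla F(x)+(K-1)\hat g\|_4/\mu=O(K\varepsilon).$$

Then (12) gives $\|y-y^*\|_4=O(\varepsilon)$, and so $\|y-x\|_4=O(K\varepsilon)$.

Expand $\nabla F(\hat w)$ and $\nabla F(y)$ around $x$, and eliminate the Hessian term. The result is

$$\nabla F(\hat w)=\Big(1-\frac1K\Big)\big(\nabla F(x)-\hat g\big)+\frac{\nabla F(y)-\nabla F(y^*)}K+\Delta,$$

where $\|\Delta\|\le Q\|y-x\|^2/K$. Consequently,

$$\mu\|\hat w-w^*\|_2\le\sqrt V+O(\varepsilon/K+K\varepsilon^2)=\sqrt V+O(T^{-0.6}N^{-1/2}).$$

The Cauchy–Schwarz inequality gives $C(a^k)\ge1/(ET)$, so $V\ge\sigma^2/(NET)$. This proves (4). ∎

### A.3 Proof of Corollary 3.2.1

Apply Theorem 3.1 with $J=1$ and $\lambda^k=1/S^k$. This case uses no restriction on memory, and it gives the lower bound $\mathrm{OPT}(s)/(1+s_0/T)$.

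For the upper bound, take $a_\tau^k$ proportional to $s_\tau^k$ in the middle rounds. Those rounds contain at least $S^k-2ET_0=(1-o(1))S^k$ updates, so $C(a^k)=(1+o(1))/S^k$. The coefficients are online if the pattern is known. Otherwise, keep one gradient sum per device and normalize it at the end of the stage. ∎

### A.4 Proof of Theorem 4.1

#### A.4.1 The Forecasting Scheme

Fix one device and let $r_\tau=T-\tau+1$. Backward induction in (5) gives $r_\tau\le Y_\tau\le Er_\tau$. In particular, $\mathcal R\ge1/(ET)$. Since $Y_T=s_T$, we have $u_{T+1}=0$, so the coefficients sum to one.

Let $h_\tau=u_\tau/Y_\tau\in[0,1/r_\tau]$, so that $a_\tau=s_\tau h_\tau$. This is a martingale with mean $\mathcal R$, because

$$\mathbb E[h_{\tau+1}\mid s_1,\dots,s_\tau]=\frac{u_{\tau+1}}{Y_\tau-s_\tau}=h_\tau.$$

The expected cost from round $\tau$ onward is therefore

$$e_\tau:=\mathbb E\sum_{t\ge\tau}s_th_t^2=\mathbb E\sum_{t\ge\tau}a_th_T=\mathbb E[u_\tau h_\tau]=\mathbb E[Y_\tau h_\tau^2].\tag{13}$$

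In particular, $\mathbb EC(a)=e_1=\mathcal R$.

We next show that the last rounds carry little cost. By (13), $e_\tau\le Er_\tau\,\mathbb Eh_\tau^2\le Er_\tau(e_\tau-e_{\tau+1})$. Hence $e_{\tau+1}\le(1-1/(Er_\tau))e_\tau$. Fix $\delta\in(0,1/4)$, and put $r=\lfloor\delta T\rfloor$, $\tau_0=T-r+1$ and $\delta'=(2\delta)^{1/E}$. For large $T$,

$$e_{\tau_0}\le\Big(\frac{r+1}{T+1}\Big)^{1/E}\mathcal R\le\delta'\mathcal R.\tag{14}$$

#### A.4.2 Lower Bound

For each device, choose $\lambda=h_{\tau_0}\in[0,1/r]$, and let $\tilde h_\tau=h_{\min(\tau,\tau_0)}$. By (13) and (14),

$$\mathbb E\sum_\tau s_\tau\tilde h_\tau^2\le\mathcal R+Er\,\mathbb Eh_{\tau_0}^2\le(1+E\delta')\mathcal R.$$

Use $J=\min\{T,\lceil\sqrt{N/m}\rceil\}$ blocks, each of length at most $2T/J$. Then $\lambda_j=\tilde h_{t_j}$. For a round $\tau$ in block $j$, orthogonality of martingale increments gives

$$\mathbb E[s_\tau\lambda_j^2]=\mathbb E[s_\tau\tilde h_\tau^2]+\mathbb E[s_\tau(\lambda_j-\tilde h_\tau)^2]\le\mathbb E[s_\tau\tilde h_\tau^2]+E\,\mathbb E(\lambda_j-\lambda_{j-1})^2.$$

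Also $\sum_j\mathbb E(\lambda_j-\lambda_{j-1})^2\le r^{-2}$ and $v_j\le r^{-2}$. The denominator of the last fraction in (2) is thus at most

$$(1+E\delta')\sum_k\mathcal R^k+\frac N{r^2}\Big(\frac{2ET}J+s_0+\frac{2ETJm}N\Big).$$

Since $J\to\infty$ and $Jm/N\to0$, the second term is $o(N/T)=o(\sum_k\mathcal R^k)$. The numerator is $(\sum_k\mathcal R^k)^2$. As $\delta$ can be arbitrarily small, the lower bound in (6) follows.

#### A.4.3 Upper Bound

We modify the scheme so that it uses only the middle rounds. Set $\tilde a_\tau=a_\tau$ for $T_0<\tau<\tau_0$. Spread the unused budget $u_{\tau_0}+(1-u_{T_0+1})\le1$ evenly over rounds $\tau_0,\dots,T-T_0$. For large $T$, there are at least $r/2$ such rounds.

These coefficients are online, nonnegative, and sum to one. Each is at most $E/r$, so $C(\tilde a)\le E/r=O(1/T)$ on every pattern.

We have $1-u_{T_0+1}\le ET_0/(T-T_0)=o(1)$. By (13), $\mathbb Eu_{\tau_0}^2\le Er\,e_{\tau_0}$. Therefore

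$$\mathbb EC(\tilde a)\le\mathcal R+\frac4r\big(Er\,e_{\tau_0}+o(1)\big)\le(1+4E\delta'+o(1))\mathcal R.$$

Apply Theorem 3.2, average over the pattern, and let $\delta\to0$. ∎

### A.5 Proof of Theorem 4.2

#### A.5.1 Lower Bound

Let $P_j=q^{1-j}$ and $c=(1-1/q)/(1-1/E)$, so that $c\sum_{j=1}^JP_j=1$. Give block $j$ the length $\ell_j=cTP_j$. Rounding these lengths changes the estimates below by factors $1+o(1)$, uniformly in $N,m,d$, so we omit it.

All devices are slow in block 1, meaning that $s_\tau^k=1$. At each checkpoint, each slow device independently stays slow with probability $1/q$. Otherwise, it runs at speed $E$ from then on. Let $\mathcal C_j$ be the set of devices that are slow in block $j$. Then $\mathbb P(k\in\mathcal C_j)=P_j$.

**The benchmark.** If $j$ is a device's last slow block, then $S^k=T+(E-1)\sum_{i>j}\ell_i=ETq^{-j}$. This has probability $(q-1)q^{-j}$ for $j<J$, and $q^{1-J}$ for $j=J$. Hence

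$$\mathbb E[\mathrm{OPT}(s)]=\frac{\sigma^2}{\mu^2NT}\cdot\frac{1+J(q-1)}E.\tag{15}$$

**The test variables.** Choose $\lambda^k=\mathbf 1\{k\in\mathcal C_J\}/P_J$, which has mean one. Then

$$\lambda_j^k=\frac{\mathbf 1\{k\in\mathcal C_j\}}{P_j},\qquad v_j^k=\frac{(q-1)\mathbf 1\{k\in\mathcal C_j\}}{P_j^2},\qquad\mathbb E\sum_jn_j^k(\lambda_j^k)^2=JcT.$$

The prior term for each device is $s_0/P_J=o(T)$.

**The memory term.** We bound $\mathcal L$ in (11) directly. Let $\rho_j^2=P_j^{-1}\,\mathbb E\sum_{k\in\mathcal C_j}\|U_j^k\|^2$, with $\rho_0=0$. The coin flips that select $\mathcal C_j$ from $\mathcal C_{j-1}$ are independent of $(U_{j-1},\mathcal C_{j-1})$. Thus

$$\mathbb E\sum_{k\in\mathcal C_j}\|U_{j-1}^k\|^2=P_j\rho_{j-1}^2.$$

For $j<J$, restrict (10) to $k\in\mathcal C_j$ and apply the triangle inequality in $L^2$. Bound the first part by Jensen's inequality. Bound the second by Lemma A.1, with $\zeta^k=\mathbf 1\{k\in\mathcal C_j\}Z_j^k$ and $n=\ell_j$. This gives

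$$\sqrt{P_j}\,\rho_j\le\sqrt{P_j}\,\rho_{j-1}+\sqrt{2md\ell_j}.$$

It follows that $\rho_j^2\le2mdcTJ^2$. Therefore

$$\mathcal L=\frac1d\sum_{j=1}^{J-1}\frac{(q-1)\rho_j^2}{P_j}\le2mcTJ^2(q^{J-1}-1)\le\frac{2mcTJ^2E}q.$$

Substituting into (11), every algorithm with memory $m$ has average error at least

$$(1-o(1))\frac{\sigma^2}{\mu^2NT}\cdot\frac1{Jc\,\big(1+\frac{2JEm}{qN}\big)}.$$

Its worst-case ratio is at least this quantity divided by (15). This proves (8). ∎

#### A.5.2 Hedging

Here and in Section A.5.3, $S$ counts only the middle rounds. As in Section A.3, this changes it by a factor $1-o(1)$.

The sequence $W_\tau$ is nondecreasing and starts at zero. At the end, $\bar S_{T'}=S$. With $x=S/(\gamma T')$, the second argument of the minimum in (7) equals $\alpha(\ln(E/\gamma)-\ln x+x)$. This is at least one because $x-\ln x\ge1$. So the coefficients sum to one.

By (7), we can split $a_\tau=a'_\tau+a''_\tau$ with

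$$0\le a'_\tau\le\alpha\ln(\bar S_{\tau-1}/\bar S_\tau),\qquad0\le a''_\tau\le\alpha s_\tau/(\gamma T').$$

We have $0\le\bar S_{\tau-1}-\bar S_\tau\le E$, and $\ln^2(x/y)\le(x-y)^2/(xy)$ for all $x,y>0$. Hence

$$C(a')\le\alpha^2E\sum_\tau\Big(\frac1{\bar S_\tau}-\frac1{\bar S_{\tau-1}}\Big)\le\frac{\alpha^2E}S,\qquad C(a'')\le\frac\alpha{\gamma T'}\sum_\tau a''_\tau\le\frac{\alpha E}{\gamma S}.$$

Since $\sqrt C$ is a norm, $S\cdot C(a)\le E(\alpha+\sqrt{\alpha/\gamma})^2$. Theorem 3.2 gives the claim. ∎

#### A.5.3 Grouping

Let $I=1+\lfloor\log_2E\rfloor$. Use $\lfloor(m-1)/I\rfloor\ge m/(2I)$ groups of nearly equal size. Each has at most $3NI/m$ devices.

For each group $G$ and each $i=0,\dots,I-1$, put $n_i=2^iT'$ and accumulate $\sum_{k\in G}\sum_\tau a_\tau^{k,i}g_\tau^k$, where

$$a_\tau^{k,i}=\frac{\min(S_\tau^k,n_i)-\min(S_{\tau-1}^k,n_i)}{n_i}\le\frac{s_\tau^k}{n_i}.$$

Together with $x$, this takes at most $m$ vectors. If $S^k\ge n_i$, these coefficients sum to one and have cost at most $1/n_i$.

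At the end of the stage, select the largest $i$ with $n_i\le\min_{k\in G}S^k$. Then $2n_i>\min_{k\in G}S^k$. The total cost of the group is therefore at most

$$\frac{2|G|}{\min_{k\in G}S^k}\le\frac{6NI}m\sum_{k\in G}\frac1{S^k}.$$

Sum over the groups and apply Theorem 3.2. ∎

### A.6 Proof of Corollary 4.2.1

For the first row, choose $J$ with $J/\ln E\to\infty$ and $JEm/N\to0$. Then $q\to1$, and both $J(1-1/q)$ and $J(q-1)$ are asymptotic to $\ln E$. So (8) gives $(1-o(1))E/\ln^2E$. Hedging matches this because $\alpha\sim1/\ln E$ and $\alpha\gamma\to\infty$.

For the two middle rows, $J(1-1/q)(1+J(q-1))\le J^2q$ and $E-1\ge E/2$. So (8) implies

$$\mathrm{CR}\ge\frac1{2J^2q/E+4J^3m/N}.$$

If $N/m\le E^{1-\epsilon}$, the choice $J=\lceil1/\epsilon\rceil$ gives $\mathrm{CR}\ge N/(6J^3m)$. In general, $J=\lceil\ln E\rceil$ gives

$$\mathrm{CR}=\Omega\Big(\min\Big\{\frac E{\ln^2E},\ \frac N{m\ln^3E}\Big\}\Big).$$

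The upper bounds are those of Theorem 4.2. The last row follows from Corollary 3.2.1. ∎

### A.7 Proof of Theorem 4.3

Let $n=\lceil\sqrt{s_0T/E}\rceil$. Take $T$ large enough that $s_0T\ge E$ and $n+1\le T/2$.

**Lower bound.** Use the checkpoints $t_j=j$ for $j\le n+1$, followed by $t_{n+2}=T$. Choose $\lambda^k=(T/n)\mathbf 1\{\tau^k\le n\}$. It has mean one and second moment $T/n$, and it is known by round $n+1$.

If the device is still present in round $j\le n$, then

$$\lambda_j^k=\frac Tn\cdot\frac{n-j+1}{T-j+1}\le1.$$

If it is present after round $n$, then $\lambda^k=0$. Hence $\sum_jn_j^k(\lambda_j^k)^2\le En$.

For a device present in round $j\le n$, the next forecast takes two values that differ by at most $T/n$. One of them has probability $1/(T-j+1)\le2/T$. In all other cases, the forecast does not change. Thus $v_j\le2T/n^2$ for $j\le n$, and $v_{n+1}=0$. The memory term in (2) is at most $4mET$, so

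$$\mathrm{Err}_m\ge\frac{\sigma^2/\mu^2}{N(En+s_0T/n)+4mET}\ge\frac{\sigma^2/\mu^2}{3N\sqrt{s_0ET}+4mET}.$$

Substituting the value of $s_0$ gives (9).

**Upper bounds.** Make every query at zero. While device $k$ is present, $-g_\tau^k/\mu$ is unbiased for $\theta_k$ and has variance $\sigma^2/(\mu^2E)$.

With one vector, sum these estimates over the first $n$ rounds and divide by $N\bar n$, where $\bar n=\mathbb E\min(n,\tau^k)\ge n/2$. The result is unbiased for $\bar\theta$. Since $\mathrm{Var}(\min(n,\tau^k))\le n^3/T$, its error is at most

$$\frac1N\Big(\frac{2\sigma^2}{\mu^2En}+\frac{4D^2n}T\Big)=O\Big(\frac{\sigma D}{\mu N\sqrt{ET}}\Big).$$

With $m$ vectors, form $m$ groups of size at most $2N/m$. For each group $G$, sum the estimates over the $\min_{k\in G}\tau^k$ rounds in which all members are present, and divide by that number. Add the results and divide by $N$. This estimate is unbiased for every pattern. Moreover,

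$$\mathbb E\Big[\frac1{\min_{k\in G}\tau^k}\Big]\le\sum_{k\in G}\mathbb E\Big[\frac1{\tau^k}\Big]\le\frac{|G|(1+\ln T)}T.$$

Its error is therefore at most

$$\frac{\sigma^2(1+\ln T)}{\mu^2N^2ET}\sum_G|G|^2\le\frac{2\sigma^2(1+\ln T)}{\mu^2mET}.\qquad∎$$
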